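# Matrix Product Likelihoods for BNS OU Stochastic Volatility Models Driven by an Arbitrary Subordinator

Claude

*Autonomous unpublished manuscript*

**Abstract.** James (2006, Theorem 6.1) reduced Monte Carlo evaluation of the likelihood of $n$ returns in the Barndorff-Nielsen and Shephard (BNS) model to $4n+1$ auxiliary variables and $n$ frequencies. That result needs a finite Generalized Gamma Convolution (FGGC) as driving process and an integrability condition. It also leads to signed weights, whose relative variance we show to grow exponentially in $n$. We remove all three limitations. For every driving subordinator and every initial law, the likelihood equals an explicit product of $n$ matrices up to a relative error $\epsilon$. The dimension of the matrices is $O((R^2+\log(n/\epsilon))^3)$, where $R$ measures the range of the data, and the entries involve only Lévy exponents. In the standard examples the cost is $n\,\mathrm{polylog}(n/\epsilon)$. A single geometric random variable then gives an unbiased estimator whose relative error never exceeds $\epsilon$. Superpositions are also treated.

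## 1 Introduction

In the model of Barndorff-Nielsen and Shephard (2001), the log price $x^*$ and its Ornstein–Uhlenbeck (OU) volatility $v$ satisfy
$$dx^*(t)=(\mu+\beta v(t))dt+v^{1/2}(t)dw(t),\qquad dv(t)=-\lambda v(t)dt+dZ(\lambda t).$$
The Brownian motion $w$, the initial value $v(0)\ge0$ and the subordinator $Z$ are independent. The Lévy exponent of $Z$ is $\psi(\omega)=\int_0^\infty(1-e^{-\omega z})\rho(dz)$, with $\rho\neq0$. One observes the returns $X_i=x^*(i\Delta)-x^*((i-1)\Delta)$ for $i\le n$. With $A_i=X_i-\mu\Delta$ and $\tau_i=\int_{(i-1)\Delta}^{i\Delta}v(t)dt$, the likelihood is
$$\mathscr L=\mathbb E\prod_{i=1}^n(2\pi\tau_i)^{-1/2}e^{-(A_i-\beta\tau_i)^2/(2\tau_i)}.\tag{1.1}$$

The joint law of the $\tau_i$ is complicated, but its Laplace transform is explicit. James (2006) therefore wrote
$$\mathscr L=\frac{e^{\beta\sum A_i}}{\pi^n}\int_{\mathbb R_+^n}L_1(\mathbf y)\prod_{i=1}^n\cos(y_iA_i)\,d\mathbf y,\qquad L_1(\mathbf y)=\mathbb Ee^{-\sum(y_i^2+\beta^2)\tau_i/2}.\tag{1.2}$$
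His Theorem 6.1 concerns the FGGC class, where $\rho$ has density proportional to $z^{-1}\int e^{-z/y}H(dy)$ for a probability measure $H$. It expresses $L_1$ as an expectation over $4n+1$ independent variables: $v(0)$, Gamma variables and Dirichlet means. If $L_1$ is integrable, this yields a joint density from which one may draw $\mathbf y$ and average the cosines.

Later work has largely followed two routes. The first is simulation. Devroye and James (2011) sample Dirichlet means exactly, and James, Kim and Zhang (2013) apply this to the OU-$\Gamma$ model. See also James, Müller and Zhang (2018), and Hu, He, Kwok and Zhang (2026) for a recent account of simulation schemes. Given a simulator, a particle filter estimates (1.1), as in Andrieu, Doucet and Holenstein (2010). Under stability conditions such as those of Cérou, Del Moral and Guyader (2011) or Whiteley (2013), a relative standard error $\epsilon$ then costs $O(n^2/\epsilon^2)$.

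The second route is deterministic. Bates (2006) propagates the transform of a latent affine process and approximates it at each step by matching moments. Hanzon and Scherrer (2007) propagate rational densities and reduce their order. Bégin and Boudreault (2019) use grids, and Huang, Li and Yao (2026) use Fourier recursions. Cantelobre, Ciliberto, Guedj and Rudi (2024) prove cost bounds polynomial in $1/\epsilon$, assuming a smooth transition density on a bounded state space and a two-sided mixing condition. BNS transitions need not have a density, and they violate the mixing condition because $v(t+\Delta)\ge e^{-\lambda\Delta}v(t)$.

We know of no BNS model for which a cost nearly linear in $n$ and polylogarithmic in $1/\epsilon$ has been proved.

### 1.1 Proposal and outline

We assume throughout that all $A_i\neq0$. This excludes a Lebesgue null set of data, on which (1.1) can be infinite. Choose any $\chi>0$ with $\rho([\chi,2\chi])>0$, and any
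$$R\ge\max\Big\{1,\ \log\chi,\ \beta^2\chi,\ \log\frac1{\rho([\chi,2\chi])},\ \max_i\frac{A_i^2}{\chi},\ \max_i\log\frac1{|A_i|}\Big\}.\tag{1.3}$$
For fixed $\chi$, only the largest and smallest $|A_i|$ matter. Letting $\chi$ grow is useful for heavy tails.

Our main result, Theorem 5.1, gives explicit matrices $K_1,\dots,K_n$ of dimension $O(N^3)$ whose product determines $\mathscr L$ to relative error $\epsilon$ as soon as
$$N\ge8\log(n/\epsilon)+C_*R^2 .$$
No smoothness, moment or mixing condition is imposed, and the data need not come from the model.

Section 2 writes $\mathscr L$ through positive operators and quantifies the cancellation in (1.2). Section 3 shows that the condition number of the operator product is bounded independently of $n$. Section 4 constructs a small space of exponential sums which these operators leave almost invariant, whatever $Z$ may be. Section 5 combines the two facts. Section 6 deals with finite precision, and Section 7 shows that $R=O(\log^2n)$ in standard examples.

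**Remark 1.** The letter $C$ denotes positive constants that may change from line to line. These, and the constants in $O(\cdot)$, depend only on $\lambda,\Delta,\beta,\rho$ and the law of $v(0)$, except in Section 7. The norm $\|\cdot\|$ is the supremum norm on $[0,\infty)$, and $\mathrm i=\sqrt{-1}$. By (1.3), $e^{-R}\le|A_i|\le e^R$.

## 2 Preliminaries

### 2.1 The OU recursion

Put $a=\lambda\Delta$, $r=e^{-a}$, $c=(1-r)/\lambda$ and $v_i=v(i\Delta)$. Describe a jump in period $i$ by its size $z$ and its age $u\in[0,a]$ at the end of the period, measured on the clock of $Z$. The pairs $(u,z)$ form a Poisson process with intensity $du\,\rho(dz)$, independently across periods. Set
$$Z_i=\sum z,\qquad O_i=\sum ze^{-u},\qquad D_i=(Z_i-O_i)/\lambda .$$
Then $v_i=rv_{i-1}+O_i$ and $\tau_i=cv_{i-1}+D_i$. In particular, if the starting state and all subsequent $Z_l$ are at most $z$, then
$$v_l\le z/(1-r),\qquad\tau_l\le2z/\lambda.\tag{2.1}$$

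For $\omega$ and $s$ with nonnegative real parts,
$$\mathbb Ee^{-\omega D_i-sO_i}=e^{-\Phi(\omega,s)},\qquad\Phi(\omega,s)=\int_r^1\psi\big(su+\omega(1-u)/\lambda\big)\frac{du}u .$$
Up to scaling, this is the exponent in James (2006, Proposition 5.1). Write $\mathbb Ee^{-sv(0)}=e^{-\varphi(s)}$. In the stationary case $\varphi(s)=\int_0^1\psi(su)du/u$. Fix $z_0$ such that $\mathbb P(Z_1\le z_0)\ge1/2$ and $\mathbb P(v(0)\le z_0)\ge1/2$.

### 2.2 The likelihood as a product of positive operators

Let $G(t)=t^{-1/2}e^{-1/(2t)}$, with $G(0)=0$, and let $g_i(\tau)=G(\tau/A_i^2)$. Put
$$b=\frac{\beta^2}{2\lambda},\qquad b_i=b(1-r^{n-i}),\qquad W_i=e^{-\beta^2D_i/2-b_iO_i}\in[e^{-bZ_i},1].$$
The recursion gives $\beta^2\tau_i/2+b_iv_i=b_{i-1}v_{i-1}-\log W_i$. Since $b_n=0$, summing over $i$ yields $e^{-\beta^2\sum\tau_i/2}=e^{-b_0v_0}\prod W_i$.

Define
$$P_if(v)=\mathbb E\big[W_i\,g_i(cv+D_i)f(rv+O_i)\big],\qquad h_i=P_{i+1}\cdots P_n1,\qquad h_n=1 .$$
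Then
$$\mathscr L=\mathscr A\,\mathbb E\big[e^{-b_0v_0}h_0(v_0)\big],\qquad\mathscr A=\prod_{i=1}^n\frac{e^{\beta A_i}}{\sqrt{2\pi}|A_i|}.\tag{2.2}$$

### 2.3 The variance of the cosine weights

Even exact draws from the density proportional to $L_1$ do not make averaging in (1.2) efficient.

**Proposition 2.1.** *Suppose $L_1$ is integrable. Let $\mathbf Y$ have density proportional to $L_1$, and put $\mathscr C=\prod\cos(Y_iA_i)$. For each $\alpha>0$ there is $\alpha'>0$, depending only on $\alpha$ and the model, such that $\prod|A_i|\ge\alpha^n$ implies*
$$\mathbb E\mathscr C^2\ge\tfrac12e^{\alpha'n}(\mathbb E\mathscr C)^2 .$$

**Proof.** Integrability means that $\Pi=\prod\tau_i^{-1/2}e^{-\beta^2\tau_i/2}$ has finite mean. Let $\mathbb P^*$ have density $\Pi/\mathbb E\Pi$. One obtains $\mathbf Y$ by drawing the $\tau_i$ under $\mathbb P^*$ and then independent half Normal variables with scales $\tau_i^{-1/2}$. With $t_i=A_i^2/\tau_i$ this gives
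$$\mathbb E\mathscr C=\mathbb E^*\prod e^{-t_i/2},\qquad\mathbb E\mathscr C^2=\mathbb E^*\prod e^{-t_i}\cosh t_i .$$
By Cauchy–Schwarz, $(\mathbb E\mathscr C)^2\le\mathbb E\mathscr C^2\;\mathbb E^*\prod\operatorname{sech}t_i$.

Applying (2.1) with $z=z_0$ shows that $\mathbb E\Pi\ge e^{-C_0n}$ for a constant $C_0$. Hence the event $\prod\tau_i>e^{2(C_0+1)n}$ has $\mathbb P^*$-probability at most $e^{-n}$. Off this event the geometric mean of the $t_i$, and so their arithmetic mean, is at least $t_*=\alpha^2e^{-2(C_0+1)}$. Convexity of $\log\cosh$ now gives $\mathbb E^*\prod\operatorname{sech}t_i\le e^{-n}+(\cosh t_*)^{-n}$. ∎

## 3 Stability of general OU likelihoods

For $i\le j$ let $H_{i,j}=\|P_{i+1}\cdots P_j1\|$, with $H_{i,i}=1$. By positivity this is the operator norm of $P_{i+1}\cdots P_j$. We show that these norms are nearly multiplicative. Related ratios govern the variance of particle filters in Cérou, Del Moral and Guyader (2011) and Whiteley (2013), where they are bounded by minorization conditions. We use monotonicity and the insertion of jumps instead.

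The function $(1+t)G(t)^2=(1+1/t)e^{-1/t}$ increases from $0$ to $1$. Hence, for $\tau,y\ge0$,
$$g_i(\tau)\le(1+\tau/A_i^2)^{-1/2},\qquad g_i(\tau)\le(1+y/A_i^2)^{1/2}g_i(\tau+y).\tag{3.1}$$
In particular $h_i\le1$. The first inequality and the definition of $G$ also give
$$g_i(\tau')\le(1+y/A_i^2)^{1/2}e^{A_i^2/(2y)}g_i(\tau+y)\qquad(\tau'\ge\tau,\ y>0).\tag{3.2}$$

*Mark* each jump with $u\ge a/2$ and $z\in[\chi,2\chi]$ independently with probability $e^{-R}/\rho([\chi,2\chi])$. Marked and unmarked jumps form independent Poisson processes. The number $J_l$ of marked jumps in period $l$ has mean $\eta=ae^{-R}/2$. A marked jump adds at least $r\chi$ to $O_l$ and at least $c_1\chi$ to $D_l$, where $c_1=(1-\sqrt r)/\lambda$.

**Proposition 3.1.**

*(i) For $v,y\ge0$, $\;h_i(v)\le e^{C(R+\log(1+y))^2}h_i(v+y)$.*

*(ii) There are $\delta=e^{-CR}$ and $\kappa_1=e^{CR^2}$ such that $h_k(0)\le\kappa_1\delta^{-(k-i)}h_i(0)$ for $i\le k\le n$. In particular $h_i(0)>0$.*

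**Proof.** Raising $v_i$ by $y$ raises $\tau_{i+k+1}$ by $cr^ky$ and leaves the $W_l$ unchanged. By (3.1),
$$h_i(v)\le h_i(v+y)\prod_{k\ge0}(1+ce^{2R}yr^k)^{1/2}.$$
At most $C(R+\log(1+y))$ factors have $ce^{2R}yr^k>1$, and the logarithm of each obeys the same bound. The remaining factors have a bounded product. This proves (i).

For (ii), start from $v_i=0$. Require each period $l=i+1,\dots,k$ to contain exactly one marked jump, and unmarked jumps of total size at most $z_0$. Each requirement has probability at least $\eta e^{-\eta}/2\ge e^{-CR}$. On their intersection, (2.1) and (1.3) give
$$c_1\chi\le\tau_l\le e^{CR},\qquad v_k\le e^{CR},\qquad W_l\ge e^{-b(2\chi+z_0)}\ge e^{-CR}.$$
As $e^{-2R}\le A_l^2\le R\chi$, also $g_l(\tau_l)\ge e^{-CR}$. Finally $h_k(v_k)\ge e^{-CR^2}h_k(0)$ by (i). Multiplying these bounds proves (ii). ∎

The next result says that no starting volatility explains the data much better than zero does.

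**Proposition 3.2.** *For all $i$, $\;\|h_i\|\le e^{CR^2}h_i(0)$.*

**Proof.** Let $Q=\max_i\|h_i\|/h_i(0)$, so that $1\le Q<\infty$. Take $m=\lceil C_1R\rceil$, with $C_1$ so large that
$$(R/c)^{m/2}r^{m(m-1)/4}\kappa_1\delta^{-m}\le1/2.\tag{3.3}$$
Fix $i$ and $v$. If $i+m>n$, then $h_i(v)\le1=h_n(0)\le e^{CR^2}h_i(0)$ by Proposition 3.1(ii). Otherwise the same proposition gives
$$\|h_{i+m}\|\le Q\kappa_1\delta^{-m}h_i(0),\tag{3.4}$$
and we distinguish two cases.

*Case 1: $r^{m-1}v>\chi$.* For $1\le k\le m$ we have $\tau_{i+k}\ge cr^{k-1}v\ge c\chi r^{k-m}$. So $g_{i+k}(\tau_{i+k})\le(R/c)^{1/2}r^{(m-k)/2}$ by (3.1). Now (3.3) and (3.4) give $h_i(v)\le Qh_i(0)/2$.

*Case 2: $r^{m-1}v\le\chi$.* Let $\tau_l^0,v_l^0$ be the path started from $v_i=0$, and put
$$F=h_{i+m}(v^0_{i+m})\prod_{l=i+1}^{i+m}W_lg_l(\tau^0_l).$$
Then $\mathbb EF=h_i(0)$ and $0\le F\le\|h_{i+m}\|$.

Add one independent marked jump, drawn from the normalized marked intensity, to each of the $m$ periods. Let $F'$ be the new value of $F$. By linearity and (2.1), the added jumps

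- raise each $\tau_l^0$ by an amount in $[c_1\chi,4\chi/\lambda]$;
- raise $v^0_{i+m}$ by an amount in $[r\chi,2\chi/(1-r)]$;
- multiply each $W_l$ by at least $e^{-2b\chi}$.

Starting from $v$ with no added jumps also raises each $\tau_l^0$, but raises $v^0_{i+m}$ only by $r^mv\le r\chi$. Compare the two paths by (3.2), at a cost $e^{CR}$ per period, and by Proposition 3.1(i) at time $i+m$. This gives $h_i(v)\le e^{CR^2}\mathbb EF'$.

By Mecke's formula, adding one such point to a Poisson process of total intensity $\eta$ changes its law by the density $J_l/\eta$. Hence, by Cauchy–Schwarz and (3.4),
$$\mathbb EF'=\mathbb E\Big[F\prod_l\frac{J_l}\eta\Big]\le\big(\|h_{i+m}\|h_i(0)\big)^{1/2}(1+1/\eta)^{m/2}\le e^{CR^2}Q^{1/2}h_i(0).$$

Together the cases show that $Q\le\max\{Q/2,\,e^{CR^2}Q^{1/2}\}$. Therefore $Q\le e^{2CR^2}$. ∎

**Proposition 3.3.** *There is $V=e^{CR}$ such that $\|P_j1_{(V,\infty)}\|\le\delta/2$ for all $j$.*

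**Proof.** By (3.1),
$$P_j1_{(V,\infty)}(v)\le e^R\,\mathbb E\big[(cv+D_j)^{-1/2};\,rv+O_j>V\big].$$
If $v>V/2$ this is at most $Ce^RV^{-1/2}$. If $v\le V/2$, the event forces $Z_j>V/2$. Given the jump sizes, the ages are independent and uniform on $[0,a]$. Jensen's inequality with weights $z/Z_j$ gives
$$\mathbb E\big[(\lambda D_j)^{-1/2}\mid\text{sizes}\big]\le Z_j^{-1/2}\,\frac1a\int_0^a(1-e^{-u})^{-1/2}du .$$
The integral is finite, so the bound $Ce^RV^{-1/2}$ holds again. Choose $V$ accordingly. ∎

**Theorem 3.1.** *There is $\kappa=e^{CR^2}$, not depending on $n$, such that*

*(i) $H_{i,j}H_{j+1,n}\le\kappa H_{i,n}$ for $0\le i\le j<n$;*

*(ii) $\mathscr AH_{0,n}\le\kappa\mathscr L$.*

**Proof.** Let $k$ be the largest index in $\{i+1,\dots,j\}$ with $H_{i,k}\ge\delta H_{i,k-1}$, and let $k=i$ if there is none. Then $H_{i,j}\le\delta^{j-k}H_{i,k}$. Propositions 3.2 and 3.1(ii) give $H_{j+1,n}\le e^{CR^2}\delta^{-(j+1-k)}h_k(0)$. Thus
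$$H_{i,j}H_{j+1,n}\le e^{CR^2}H_{i,k}h_k(0).$$
If $k=i$, this proves (i). If $k>i$, Proposition 3.3 gives
$$\|P_{i+1}\cdots P_k1_{[0,V]}\|\ge H_{i,k}-\tfrac\delta2H_{i,k-1}\ge\tfrac12H_{i,k}.$$
By Proposition 3.1(i), $h_k\ge e^{-CR^2}h_k(0)1_{[0,V]}$. So $H_{i,n}\ge\frac12e^{-CR^2}H_{i,k}h_k(0)$, and (i) follows.

For (ii), restrict (2.2) to $v_0\le z_0$ and apply Propositions 3.1(i) and 3.2. ∎

## 4 An almost invariant space of exponential sums

The operator $P_i$ is built from translations and from maps $f(v)\mapsto e^{-\xi v}f(rv)$. Any span of exponentials is translation invariant, so only the latter maps need attention. It is not enough to approximate each exponential separately, because the coefficients of $f$ may be far larger than $\|f\|$. We need an error bounded in terms of $\|f\|$. We obtain it by making the exponents gradually denser towards zero on the logarithmic scale.

For an integer $N$, put
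$$\gamma=\frac2{r^{3/4}-r},\qquad p=\Big\lceil\frac{120\gamma}a\Big\rceil N,\qquad M=6pN^2,$$
$$t_k=3N-\sqrt{16N^2-2k/p},\qquad s_k=e^{t_k}\in(e^{-N},e^N],\qquad k=1,\dots,M .$$
Let $\mathcal E$ be the span of $e^{-s_1v},\dots,e^{-s_Mv}$. Define
$$B(s)=\prod_{k=1}^M\frac{s-s_k}{s+s_k},\qquad\ell_k(s)=\frac{B(s)}{(s-s_k)B'(s_k)},\qquad e_s(v)=e^{-sv}-\sum_{k=1}^M\ell_k(s)e^{-s_kv}.$$
Set also $s_0=0$ and $\ell_0=0$. Let
$$\Sigma=\{\xi:\ |\arg\xi|\le\pi/4,\ e^{-N/2}\le|\xi|\le e^{N/2}\}.$$
Let $\Gamma$ be the boundary of the sector $\{\zeta:\operatorname{Re}\zeta\ge|\zeta|/10,\ |\zeta|\le\gamma e^N\}$. It consists of two segments and an arc, and it encloses $s_1,\dots,s_M$. Throughout this section $N$ is sufficiently large in terms of $a$.

### 4.1 An inequality for the Blaschke product

**Proposition 4.1.** *For $\zeta\in\Gamma$ and $\xi\in\Sigma$, $\;|B(r\zeta+\xi)|\le e^{-6N}|B(\zeta)|$.*

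**Proof.** In the right half-plane,
$$U(z):=-\log|B(z)|=\sum_k\operatorname{artanh}q_k(z),\qquad q_k(z)=\frac{2s_k\operatorname{Re}z}{s_k^2+|z|^2}=\frac{\cos\arg z}{\cosh(\log|z|-t_k)} .$$
By the choice of $p$ it suffices to prove
$$U(r\zeta+\xi)-U(\zeta)\ge pa/(20\gamma).\tag{4.1}$$

Let $\nu(t)=p(3N-t)$ on $[-N,N]$, where it lies between $2pN$ and $4pN$, and let $\nu=0$ elsewhere. Then $\int_{-N}^{t_k}\nu=k$. So the counting function of the $t_k$ is within $1$ of the primitive of $\nu$, and integration by parts gives
$$\Big|\sum_kf(t_k)-\int f\nu\Big|\le\int|f'|\tag{4.2}$$
for smooth $f$.

Put $\theta(t)=\operatorname{artanh}(\tfrac1{10}\operatorname{sech}t)$. It is even, decreases in $|t|$, and satisfies $\frac1{10}e^{-|t|}\le\theta(t)\le\frac19\operatorname{sech}t$. On the two segments, $U(\zeta)=\sum_k\theta(\log|\zeta|-t_k)$, with $U(0)=0$.

*Case 1: $\zeta$ is on a segment and $r|\zeta|\le|\xi|$.* The point $z=r\zeta+\xi$ has $\operatorname{Re}z\ge|\xi|/\sqrt2$ and $|z|\le2|\xi|$. Hence $\cos\arg z>1/3$ and $|\log|z||\le N/2+1$. By (4.2) and $\int\operatorname{sech}=\pi>3$,
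$$U(z)\ge\frac13\Big(2pN\int_{|t|\le N/2-1}\operatorname{sech}t\,dt-2\Big)\ge2pN-1 .$$
Also by (4.2), $U(\zeta)\le4\pi pN/9+1\le1.4\,pN+1$. This gives (4.1).

*Case 2: $\zeta$ is on a segment and $r|\zeta|>|\xi|$.* Put $z=r\zeta$. Since $\operatorname{Re}z=|z|/10$,
$$\frac{\operatorname{Re}(z+\xi)}{\operatorname{Re}z}\ge1+\frac{7|\xi|}{|z|}\ge\Big(1+\frac{|\xi|}{|z|}\Big)^2\ge\frac{s_k^2+|z+\xi|^2}{s_k^2+|z|^2}.$$
So $q_k(z+\xi)\ge q_k(z)$ for each $k$, and $U(r\zeta+\xi)\ge U(r\zeta)$.

Let $y=\log|\zeta|\in[a-N/2,\ N+\log\gamma]$. By (4.2),
$$U(r\zeta)-U(\zeta)\ge\int\theta(y-t)\,[\nu(t-a)-\nu(t)]\,dt-1 .$$
The bracket equals $pa$ on $[a-N,N]$, is at least $-4pN$ on $[-N,a-N)$, and is nonnegative elsewhere. The right side is therefore at least
$$pa\int_{\log\gamma}^{N/2}\theta(t)dt-4pNa\,\theta(N/2)-1\ \ge\ pa\Big(\frac1{10\gamma}-o(1)\Big)$$
as $N\to\infty$. This gives (4.1).

*Case 3: $|\zeta|=\gamma e^N$.* Here $s_k+|\xi|\le2e^N=(r^{3/4}-r)|\zeta|$, so $s_k^2+|r\zeta+\xi|^2\le r^{3/2}|\zeta|^2$. As $\operatorname{Re}(r\zeta+\xi)\ge r\operatorname{Re}\zeta$, we obtain
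$$q_k(r\zeta+\xi)\ge r^{-1/2}q_k(\zeta)\ge(1+a/2)q_k(\zeta).$$
Since $\operatorname{artanh}'\ge1$, the left side of (4.1) is at least $\frac a2\sum_kq_k(\zeta)$. At least $2pN$ of the $t_k$ lie in $[N-1,N]$, and each of them has $q_k(\zeta)\ge1/(10e\gamma)$. This gives (4.1). ∎

### 4.2 Almost invariance

The next two bounds use the contour integral technique that is classical in Müntz approximation; see Borwein and Erdélyi (1995, Chapter 4).

**Proposition 4.2.**

*(i) If $\operatorname{Re}s\ge e^{-N}$ and $|s|\le Me^N$, then $\|e_s\|\le6Me^{2N}|B(s)|$.*

*(ii) Let $f=\sum_{k\ge1}f_ke^{-s_kv}$ and $F(\zeta)=\sum_{k\ge1}f_k/(\zeta-s_k)$. Then $|F(\zeta)B(\zeta)|\le6Me^N\|f\|$ for $\operatorname{Re}\zeta\ge0$.*

**Proof.** We use $\big(\frac{2M+1}{2M-1}\big)^M\le3$ twice.

For (i), we may assume that $s$ is not one of the $s_k$. The residue theorem gives
$$e_s(v)=\frac{B(s)}{2\pi\mathrm i}\oint\frac{e^{-zv}}{B(z)(z-s)}\,dz$$
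around the half disc $\{\operatorname{Re}z\ge0,\ |z|\le2Me^N\}$. We have $|B|=1$ on the imaginary axis and $|1/B|\le3$ on the semicircle. On the whole contour, $|e^{-zv}|\le1$ and $|z-s|\ge e^{-N}$. Its length is at most $4\pi Me^N$, which proves (i).

For (ii), let $\sigma=e^{-N}/(2M)$. On the line $\operatorname{Re}\zeta=-\sigma$ we have $F(\zeta)=-\int_0^\infty e^{\zeta v}f(v)dv$. So $|F|\le\|f\|/\sigma$ there, while $|B|\le3$. The rational function $FB$ has no pole to the right of this line and vanishes at infinity. The maximum principle gives (ii). ∎

**Proposition 4.3.** *Let $f=\sum_{k\ge0}f_ke^{-s_kv}$, with complex coefficients, be either in $\mathcal E$ or constant. For every $\xi\in\Sigma$,*
$$\Big\|\sum_kf_k\,e_{rs_k+\xi}\Big\|\le e^{-N}\|f\|.$$
*Thus $e^{-\xi v}f(rv)$ is within $e^{-N}\|f\|$ of an explicit element of $\mathcal E$.*

**Proof.** The map $s\mapsto e_s(v)$ is analytic for $\operatorname{Re}s>0$. So, for $f\in\mathcal E$,
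$$\sum_kf_k\,e_{rs_k+\xi}(v)=\frac1{2\pi\mathrm i}\oint_\Gamma F(\zeta)\,e_{r\zeta+\xi}(v)\,d\zeta .$$
By Propositions 4.1 and 4.2, the integrand has modulus at most $36M^2e^{-3N}\|f\|$. The length of $\Gamma$ is at most $2\pi\gamma e^N$, and $36\gamma M^2e^{-2N}\le e^{-N}$ for large $N$.

For constant $f$, take $\zeta=0$ in Proposition 4.1. Then Proposition 4.2(i) gives $\|e_\xi\|\le6Me^{-4N}\le e^{-N}$. ∎

### 4.3 Discretizing the Fourier-Cosine integral

Short exponential sums for the heat kernel are known; see Jiang, Greengard and Wang (2015). We derive the version we need from the identity behind (1.2). For integers $|j|\le N^2/8$, put
$$y_j=e^{j/N+\mathrm i\pi/8},\qquad\alpha_j=\sqrt{2/\pi}\;N^{-1}y_je^{\mathrm iy_j}.$$

**Proposition 4.4.** *We have $\sum_j|\alpha_j|\le C$ and*
$$\sup_{t\ge0}\Big|G(t)-\operatorname{Re}\sum_j\alpha_je^{-ty_j^2/2}\Big|\le Ce^{-N/8}.$$

**Proof.** For $t>0$, $G(t)=\sqrt{2/\pi}\operatorname{Re}\int_0^\infty e^{\mathrm iy-ty^2/2}dy$. Rotating the path gives
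$$G(t)=\sqrt{2/\pi}\operatorname{Re}\int_{\mathbb R}k_t(u)du,\qquad k_t(u)=ye^{\mathrm iy-ty^2/2},\quad y=e^{u+\mathrm i\pi/8}.$$
This also holds at $t=0$, where the integral equals $\mathrm i$. For $|\operatorname{Im}u|\le\pi/16$ and all $t\ge0$,
$$|k_t(u)|\le|y|e^{-|y|\sin(\pi/16)}\le Ce^{-|\operatorname{Re}u|}.\tag{4.3}$$

We use Trefethen and Weideman (2014, Theorem 5.1). Suppose a function is analytic for $|\operatorname{Im}u|<d$, tends to zero uniformly there, and has $L^1$ norm at most $I$ on each horizontal line. Then the trapezoidal rule with step $1/N$ has error at most $2I/(e^{2\pi dN}-1)$.

With $d=\pi/16$, this error is at most $Ce^{-N}$. By (4.3), the terms with $|j|>N^2/8$ contribute at most $Ce^{-N/8}$, and $\sum|\alpha_j|\le C$. ∎

## 5 The likelihood as a matrix product

Put $\omega_{ij}=y_j^2/(2A_i^2)$. For $0\le k,l\le M$ define
$$K_{ij}(k,l)=e^{-\Phi(\omega_{ij}+\beta^2/2,\ s_l+b_i)}\,\ell_k(rs_l+c\,\omega_{ij}),\qquad K_i=\operatorname{Re}\sum_j\alpha_jK_{ij},$$
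and
$$\mathscr L_N=\mathscr A\sum_{k=1}^Me^{-\varphi(s_k+b_0)}\,(K_1K_2\cdots K_n)(k,0).\tag{5.1}$$
Let $\tilde P_i$ act on $f=\sum_{l\ge0}f_le^{-s_lv}$ by multiplying its coefficient vector by $K_i$. Its range lies in $\mathcal E$, because $\ell_0=0$.

**Proposition 5.1.** *If $N\ge CR$, and $f$ is real and either in $\mathcal E$ or constant, then*
$$\|\tilde P_if-P_if\|\le Ce^{-N/8}\|f\|.$$

**Proof.** By Proposition 4.4, $P_if(v)$ is within $Ce^{-N/8}\|f\|$ of
$$\operatorname{Re}\sum_j\alpha_j\,\mathbb E\Big[W_ie^{-\omega_{ij}D_i}\sum_lf_le^{-s_lO_i}\,e^{-(rs_l+c\omega_{ij})v}\Big].$$
Subtracting $\tilde P_if(v)$ replaces the last exponential by $e_{rs_l+c\omega_{ij}}(v)$.

We have $\arg\omega_{ij}=\pi/4$ and $|\log|c\omega_{ij}||\le N/4+2R+C$, so $c\omega_{ij}\in\Sigma$. The numbers $f_le^{-s_lO_i}$ are the coefficients of $f(\cdot+O_i)$, whose norm is at most $\|f\|$. Apply Proposition 4.3 inside the expectation. Since $|W_ie^{-\omega_{ij}D_i}|\le1$, the difference is at most $e^{-N}\|f\|\sum_j|\alpha_j|$. ∎

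We can now state the main result. An *operation* means an arithmetic operation or the evaluation of an elementary function.

**Theorem 5.1.** *Let $\rho\ne0$ be any Lévy measure of a subordinator, and let $v(0)\ge0$ have any law. There is a constant $C_*$, depending only on the model, with the following property. For every $n$, all data with $A_i\ne0$, every $R$ as in (1.3), every $\epsilon\in(0,1)$ and every integer*
$$N\ge8\log(n/\epsilon)+C_*R^2,$$
*these statements hold.*

*(i) $|\mathscr L_N/\mathscr L-1|\le\epsilon$.*

*(ii) $\mathscr L_N$ can be computed with $O(nN^8)$ operations, $O(nN^5)$ values of $\Phi$ and $O(N^3)$ values of $\varphi$.*

*(iii) Let $\mathbb P(S=k)=2^{-k}$ for $k\ge1$, and write $\mathscr L^{(k)}=\mathscr L_{N+12(k+1)}$. The estimator*
$$\widehat{\mathscr L}=\mathscr L^{(0)}+2^S\big(\mathscr L^{(S)}-\mathscr L^{(S-1)}\big)$$
*has mean $\mathscr L$ and satisfies $|\widehat{\mathscr L}/\mathscr L-1|\le\epsilon$ for every value of $S$. Its expected cost obeys the bounds in (ii).*

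**Proof.** Put $\tilde h_n=1$ and $\tilde h_{i-1}=\tilde P_i\tilde h_i$. Then $\mathscr L_N=\mathscr A\,\mathbb E[e^{-b_0v_0}\tilde h_0(v_0)]$. Let $\epsilon_N=Ce^{-N/8}$ be the factor in Proposition 5.1. If $C_*$ is large, that proposition applies and $2n\kappa^2\epsilon_N\le\epsilon$.

We prove $\|\tilde h_i\|\le2H_{i,n}$ by downward induction. It is clear for $i=n$. Suppose it holds for all indices above $i$. Telescoping gives
$$\tilde h_i-h_i=\sum_{j=i}^{n-1}P_{i+1}\cdots P_j\,(\tilde P_{j+1}-P_{j+1})\tilde h_{j+1}.$$
Proposition 5.1 and Theorem 3.1(i) then give
$$\|\tilde h_i-h_i\|\le2\epsilon_N\sum_{j=i}^{n-1}H_{i,j}H_{j+1,n}\le2n\kappa\epsilon_NH_{i,n}\le H_{i,n}.$$
This completes the induction. Taking $i=0$ and using (2.2) and Theorem 3.1(ii),
$$|\mathscr L_N-\mathscr L|\le2n\kappa\epsilon_N\mathscr AH_{0,n}\le\epsilon\mathscr L,$$
which is (i).

For (ii), recall that $M=O(N^3)$ and that $j$ takes $O(N^2)$ values. The numbers $B'(s_k)$ are computed once, in $O(M^2)$ operations. Each column of each $K_{ij}$ then needs one value of $\Phi$ and $O(M)$ operations. Formula (5.1) requires $n$ matrix–vector products.

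For (iii), since $e^{-12/8}<1/4$, part (i) bounds the relative error of $\mathscr L^{(k)}$ by $\epsilon4^{-k-1}$. The series for $\mathbb E\widehat{\mathscr L}$ therefore converges absolutely and telescopes to $\mathscr L$. The relative error of $\widehat{\mathscr L}$ is at most $\epsilon/4+5\epsilon\,2^S4^{-S-1}\le7\epsilon/8$. The cost bound holds because $S$ has all moments. ∎

**Remark 2.** The randomization in (iii) is due to McLeish (2011) and Rhee and Glynn (2015). In general it can produce negative values, but here (i) rules that out. So $\widehat{\mathscr L}$ may be used in the pseudo-marginal algorithm of Andrieu and Roberts (2009), which then targets the exact posterior distribution of the parameters.

### 5.1 Superpositions

Let the volatility be a sum of $d$ independent OU processes, each with its own rate, subordinator and initial law. Let $R$ satisfy (1.3) for every component, each with its own $\chi$. Constants may now depend on $d$. Put
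$$K_i=\operatorname{Re}\sum_j\alpha_j\,K^{(1)}_{ij}\otimes\dots\otimes K^{(d)}_{ij}.$$
In (5.1), read $k$ as a multi-index and replace $e^{-\varphi(s_k+b_0)}$ by the product of the corresponding $d$ factors.

**Theorem 5.2.** *Theorem 5.1 holds for the superposition, with $O(nN^{3d+5})$ operations.*

**Proof.** The state now lies in $[0,\infty)^d$. Each $\tau_i$ is a sum over components, and each $W_i$ is a product. Section 3 changes as follows.

- Proposition 3.1(i) is applied to one coordinate at a time.
- In Proposition 3.1(ii), the requirement on the jumps is imposed on every component.
- In Proposition 3.2, choose $m$ so that (3.3) holds for every component. Case 1 applies if $r^{m-1}v>\chi$ for some component. Otherwise add a marked jump to each component in each period, which replaces the exponent $m/2$ by $dm/2$.
- In Proposition 3.3, replace $(V,\infty)$ by the complement of $[0,V]^d$. Take a union bound over the component that exceeds $V$, and bound $\tau_j$ below by its contribution.

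The proof of Theorem 3.1 is then unchanged.

The map $f\mapsto e^{-\xi v}f(rv)$ in any one variable is a contraction. By Proposition 4.3, applied with the other variables fixed, its interpolated version differs from it by at most $e^{-N}\|f\|$. Composing $d$ such maps gives an error of at most $((1+e^{-N})^d-1)\|f\|$. So Proposition 5.1 holds on the tensor product space, and the proof of Theorem 5.1 applies.

Finally, a Kronecker product is applied to a vector one factor at a time, in $O(N^{3d+3})$ operations. There are $O(nN^2)$ such products. ∎

## 6 Some practical issues

### 6.1 Finite precision

**Proposition 6.1.** *There is a constant $C_2$ such that Theorem 5.1(i) remains true, with a larger $C_*$, if the numbers $K_i(k,l)$ and $e^{-\varphi(s_k+b_0)}$, for $k\ge1$, carry absolute errors of at most $e^{-C_2N^2}$.*

**Proof.** The $t_k$ are at least $1/(4pN)$ apart. Hence
$$\log\frac1{2s_k|B'(s_k)|}=\sum_{l\ne k}\log\coth\frac{|t_k-t_l|}2\le8pN\int_0^\infty\log\coth\frac t2\,dt\le CN^2 .$$
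In Proposition 4.2(ii) we have $f_k=(FB)(s_k)/B'(s_k)$. So $\sum|f_k|\le e^{CN^2}\|f\|$ on $\mathcal E$.

For large $C_2$, the errors therefore change $\tilde P_if$ by at most $e^{-N}\|f\|$, and Proposition 5.1 still holds. They change the final sum in (5.1) by at most $e^{-N}\|\tilde h_0\|\le2e^{-N}H_{0,n}$. The proof of Theorem 5.1(i) absorbs both changes. ∎

The same estimate gives $|\ell_k(s)|\le e^{CN^2}$ for $\operatorname{Re}s\ge0$. Thus $O(N^2)$ significant digits suffice.

### 6.2 Calculating $\Phi$ from $\psi$

The substitution $u=1/(1+y)$ gives
$$\Phi(\omega,s)=\int_0^{e^a-1}\psi\Big(\frac{s+y\omega/\lambda}{1+y}\Big)\frac{dy}{1+y}.$$
Our arguments satisfy $s\ge0$, $|\arg\omega|\le\pi/4$ and $s,|\omega|\le Ce^N$. Since $|\psi(z)|\le C(1+|z|)$ in the right half-plane, the integrand is analytic and bounded by $Ce^N$ for $|\arg y|<\pi/8$.

Discard $[0,e^{-CN^2}]$ and cut the rest into $O(N^2)$ intervals of the form $[y,2y]$. Gauss quadrature converges geometrically for a function that is analytic and bounded in an ellipse with foci at the endpoints (Trefethen 2013, Theorem 19.3). By scaling, the rate is the same on all these intervals. So $O(N^4)$ values of $\psi$ give $\Phi$ to the accuracy required in Proposition 6.1.

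The same argument computes the stationary $\varphi$ if $\mathbb EZ(1)^\alpha<\infty$ for some $\alpha\in(0,1]$, since then $|\psi(z)|\le C|z|^\alpha$ near zero.

**Remark 3.** The constants and exponents above were chosen to keep the proofs short, and we make no claim about running times at moderate accuracy. Models with a leverage term are not covered.

## 7 Examples

It remains to see how large $R$ is for random data. Here constants may also depend on the law of the data, which can differ from the model at which $\mathscr L$ is evaluated.

**Proposition 7.1.** *Let the $A_i$ be identically distributed, with any dependence, and suppose $\mathbb P(|A_1|\le t)\le Ct^\alpha$ for some $\alpha>0$. Assume one of the following, for some $\alpha'>0$.*

*(i) $\mathbb Ee^{\alpha'|A_1|}<\infty$.*

*(ii) $\mathbb E|A_1|^{\alpha'}<\infty$, $\beta=0$, and $\rho([\chi,2\chi])\ge e^{-C\log^2\chi}$ for large $\chi$.*

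*Then almost surely one may take $R=O(\log^2n)$. The cost in Theorem 5.1 is then $n\,\mathrm{polylog}(n/\epsilon)$.*

**Proof.** By the Borel–Cantelli lemma, $\min_{i\le n}|A_i|\ge n^{-C}$ eventually. In case (i), also $\max_{i\le n}|A_i|\le C\log n$ eventually, and we keep $\chi$ fixed. In case (ii), $\max_{i\le n}|A_i|\le n^C$ eventually, and we take $\chi=n^{2C}$. ∎

Every stationary BNS model satisfies the first hypothesis. Indeed $\varphi(s)\ge\psi(1)\log s$, so
$$\mathbb P(\tau_1\le t)\le\mathbb P(cv_0\le t)\le e^{1-\varphi(c/t)}\le Ct^{\psi(1)}.$$
Conditional Normality then gives $\mathbb P(|A_1|\le t)\le\mathbb P(\tau_1\le t)+\sqrt t$. By the ergodic theorem, such data also satisfy the condition $\prod|A_i|\ge\alpha^n$ of Proposition 2.1 almost surely, with a random $\alpha>0$.

### 7.1 OU-$\Gamma$, IG-OU and OU-FGGC with bounded $H$

In these stationary models $Z(1)$ has an exponential moment, and hence so do $v(0)$, $\tau_1$ and $|A_1|$. Case (i) applies for every $\beta$. This includes all the FGGC models for which James (2006) proposed perfect sampling, such as his Arcsine example. The stationary initial law enters only through $\varphi$, so it need not be sampled.

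### 7.2 OU-Stable and OU-LogNormal

Take $\beta=0$. In both stationary models $|A_1|$ has a moment of positive order. For a stable subordinator, $\rho([\chi,2\chi])$ is a multiple of a power of $\chi$, so case (ii) applies.

For LogNormal $Z(1)$, the measure $\rho$ has no known closed form. However, a subexponential infinitely divisible law on $[0,\infty)$ satisfies $\rho((\chi,\infty))\sim\mathbb P(Z(1)>\chi)$, by Embrechts, Goldie and Veraverbeke (1979). The LogNormal law is subexponential, and its tail at $2\chi$ is negligible against its tail at $\chi$. Thus $\rho([\chi,2\chi])\ge e^{-C\log^2\chi}$ for large $\chi$, and case (ii) applies again. Formula (5.1) itself uses only $\psi$.
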